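# Approximation Limits of Quadratically Stable LPV Input-Output Models: An Error Floor That No Model Order Removes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent unconstrained parameterizations of linear parameter-varying (LPV) input-output (IO) models generate exactly the quadratically stable (QS) models. In this paper, it is shown that raising the model order does not compensate for this restriction. For a white input and i.i.d. scheduling, the infimum of the mean-square output error over single-output QS models with static coefficient functions, of all orders, is expressed exactly as a function of a hyperbolic distance. This error floor is zero only if the system has time-invariant IO behavior or is a limit of QS models of its own order. A stable second-order system with affine coefficients and decay rate $1-\varepsilon$ is then constructed on which, under i.i.d. fair binary scheduling, every such model has relative RMS error at least $1-70\varepsilon$. Finally, models with static coefficients, $d$ internal outputs and a Lyapunov matrix depending on $\ell$ scheduling samples are considered. Fitting this system with relative error $1/2$ on a family of random binary scheduling experiments requires $d(\ell+1)$ of order $1/\varepsilon$ at any model order, and this is also sufficient.

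## I. Introduction

Linear parameter-varying (LPV) models describe nonlinear and time-varying systems by linear relations whose coefficients depend on a measured scheduling signal [1]. Since a model estimated from data need not be stable, parameterizations have been developed in which every parameter value gives a stable model [2], [3].

For LPV input-output (IO) models, Kon *et al.* [4] obtained such a parameterization, later extended to dissipativity in [5]. Its image is the set of all quadratically stable (QS) models. As pointed out in [4], a stable system that is not QS therefore has no exact representation. In identification, however, a good approximation suffices. In the linear time-invariant (LTI) case, even finite impulse response models approximate every stable system as their order grows. The parameterization of [4] allows any order and arbitrary coefficient functions, so its bias might be expected to vanish in the same way.

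Existing results on the conservatism of quadratic stability do not decide this question. Stable switched systems can lack quadratic Lyapunov functions [6], and more generally Lyapunov functions of prescribed complexity [7]. These results concern certificates for a given system, whereas an identified model may have different matrices and far more states. The closest result is that quadratic stability passes from any realization of a switched IO map to its minimal realizations [8, Thm. 3]. This excludes exact QS representations of higher order, but gives no error bound that is uniform in the order. Stability itself has recently been characterized in IO terms in [9], where IO tests for quadratic Lyapunov functions are left for future work.

The main contribution of this paper is a determination of the approximation error that quadratic stability imposes when the model order is unlimited. It has three parts.

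- **C1)** An exact formula for this error under a white input and i.i.d. scheduling, and a characterization of the systems for which it is zero (Section III).
- **C2)** A stable second-order system for which QS models of every order are almost no better than the zero model (Sections IV-A to IV-C).
- **C3)** For this system, order-independent lower bounds for models with additional outputs, parameter-dependent Lyapunov functions [10], [11], or delayed scheduling samples, with a matching construction when the coefficients are static (Sections IV-C and IV-D).

*Notation.* The variable $z$ denotes the unit delay. Power series carry the $H_2$ inner product $\langle f,g\rangle=\sum_j f_jg_j$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and maximum row sum norms. A contraction is a matrix of norm at most one.

## II. Problem Formulation

Consider single-input single-output models

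$$y_k=-\sum_{i=1}^{n_a}a_i(\rho_k)y_{k-i}+\sum_{i=0}^{n_b-1}b_i(\rho_k)u_{k-i},\qquad k\in\mathbb Z,\tag{1}$$

where $\rho_k$ lies in a compact set $\mathbb P\subset\mathbb R^{n_\rho}$ and the coefficient functions are continuous. The dependence is *static*, i.e., only the current sample $\rho_k$ enters. By padding with a zero coefficient, $n_a\ge1$ can be assumed. Following [4], the companion matrix is written as $A(\rho)=F-GK(\rho)$, with $F$ the lower shift matrix, $G$ the first unit vector and $K=[a_1\ \cdots\ a_{n_a}]$.

**Definition 1.** Model (1) is *stable* if there are $c>0$ and $\lambda\in(0,1)$ such that $\|A(\rho_t)\cdots A(\rho_1)\|\le c\lambda^t$ for all $t$ and all scheduling sequences. It is *QS* if some $P\succ0$ satisfies

$$P-A^\top(\rho)PA(\rho)\succ0\quad\forall\rho\in\mathbb P.\tag{2}$$

Every model generated by the parameterization of [4] satisfies (2). The term QS is used for any matrix family with this property.

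**Remark 2.** A continuous block triangular family on $\mathbb P$ is QS if its diagonal blocks are, cf. [4, Sec. IV-A]. Indeed, in suitable coordinates the diagonal blocks have norms uniformly below one, and rescaling one block of coordinates makes the coupling arbitrarily small.

Throughout, $u$ is zero-mean white noise of unit variance, independent of $\rho$, and outputs are steady-state responses. A model with output $\hat y$ is compared to a stable system with output $y$ through

$$J=\mathbb E(y_k-\hat y_k)^2,\qquad J_0=\mathbb E\,y_k^2,\qquad \eta=\sqrt{J/J_0}.\tag{3}$$

If the law of $\rho$ is periodic, $J$ and $J_0$ are averaged over one period. Up to the variance of the measurement noise, $J$ is the expected squared output-error criterion of [4]. The zero model has relative error $\eta=1$.

The goal is to determine the *error floor* $J^*$: the infimum of $J$ over all QS models (1), with arbitrary orders and arbitrary continuous coefficient functions.

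## III. Best Approximation by Quadratically Stable LPV-IO Models

This section determines $J^*$, constituting contribution C1. Here the samples $\rho_k$ are i.i.d., with a distribution whose support is $\mathbb P$.

### A. Output Covariance of Two Models

First, a stable model is split into its mean and its fluctuation. Let $a_\rho(z)=1+\sum_i a_i(\rho)z^i$ and $b_\rho(z)=\sum_i b_i(\rho)z^i$, and let a bar denote the expectation over $\rho$. Since $\bar A^t=\mathbb E[A(\rho_t)\cdots A(\rho_1)]$, the matrix $\bar A$ is Schur, so $\bar a$ has no zeros in the closed unit disc. Define

$$\alpha=\frac1{\bar a},\qquad \gamma=\frac{\bar b}{\bar a},\qquad f_\rho=1-\frac{a_\rho}{\bar a},\qquad h_\rho=b_\rho-(1-f_\rho)\bar b.\tag{4}$$

Both $f$ and $h$ have zero mean, and $f_\rho(0)=0$. They are regarded as elements of the Hilbert space with inner product $\langle f,g\rangle=\mathbb E\sum_jf_j(\rho)g_j(\rho)$. The function $f$ is called the *loop function* of the model.

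**Lemma 3.** *Every stable model has $\|f\|<1$. Two stable models driven by the same $u$ and $\rho$ satisfy*

$$\mathbb E\,y_k\hat y_k=\langle\gamma,\hat\gamma\rangle+\frac{\langle\alpha,\hat\alpha\rangle\langle h,\hat h\rangle}{1-\langle f,\hat f\rangle}.\tag{5}$$

*Proof.* The argument is a two-model version of the classical variance computation for multiplicative noise [12]. Let $w=\bar a y-\bar b u$, and let $\mathcal F_k$ be generated by the whole signal $u$ and by $\rho_j$, $j\le k$. By (1),

$$w_k=\sum_{i\ge1}(\bar a_i-a_i(\rho_k))y_{k-i}+\sum_{i\ge0}(b_i(\rho_k)-\bar b_i)u_{k-i}.$$

Thus $w_k$ is $\mathcal F_k$-measurable and $\mathbb E[w_k\mid\mathcal F_{k-1}]=0$, and the same holds for $\hat w_k$. Consequently, $w$ and $\hat w$ are uncorrelated with $u$, and $\mathbb E\,w_k\hat w_j=0$ for $j\ne k$. With $c=\mathbb E\,w_k\hat w_k$, the relation $y=\gamma u+\alpha w$ gives

$$\mathbb E\,y_k\hat y_k=\langle\gamma,\hat\gamma\rangle+c\langle\alpha,\hat\alpha\rangle.$$

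Substituting $y=\gamma u+\alpha w$ in (1) also gives

$$w_k=\sum_{j\ge0}h_j(\rho_k)u_{k-j}+\sum_{j\ge1}f_j(\rho_k)w_{k-j}.$$

Since $\rho_k$ is independent of $\mathcal F_{k-1}$, it follows that $c=\langle h,\hat h\rangle+\langle f,\hat f\rangle c$.

Apply this to two copies of the model with denominator $a_\rho$ and numerator $1$, for which $h=f$ and $c\ge0$. The result is $\|f\|^2=c/(1+c)<1$. Hence the equation for $c$ can always be solved, which yields (5). ∎

For an LTI model $\hat h=0$, so Lemma 3 gives $J=\|\gamma-\hat\gamma\|^2+\sigma^2$, where

$$\sigma^2=\frac{\|\alpha\|^2\|h\|^2}{1-\|f\|^2}.$$

Thus $\sigma^2$ is the cost of the best LTI model. It vanishes exactly when $b_\rho/a_\rho$ does not depend on $\rho$.

### B. The Error Floor

Let $\mathcal Q$ be the set of loop functions of QS models of all orders. The open unit ball carries the hyperbolic (Cayley–Klein) distance $d_H$, given by

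$$\cosh d_H(f,g)=\frac{1-\langle f,g\rangle}{\sqrt{(1-\|f\|^2)(1-\|g\|^2)}}.$$

The distance from $f$ to $\mathcal Q$ determines how much of the LTI error remains, as formalized next.

**Theorem 4.** *For every stable system (1), under a white input and i.i.d. scheduling,*

$$J^*=\sigma^2\inf_{g\in\mathcal Q}\tanh^2d_H(f,g).\tag{6}$$

*Proof.* *Lower bound.* Consider a QS model with loop function $g$. Lemma 3 and the Cauchy–Schwarz inequality give

$$\begin{aligned}J&=\|\gamma-\hat\gamma\|^2+\sigma^2+\hat\sigma^2-2\frac{\langle\alpha,\hat\alpha\rangle\langle h,\hat h\rangle}{1-\langle f,g\rangle}\\&\ge\sigma^2+\hat\sigma^2-\frac{2\sigma\hat\sigma}{\cosh d_H(f,g)}\ \ge\ \sigma^2\tanh^2d_H(f,g).\end{aligned}$$

Both inequalities become equalities for

$$\hat\gamma=\gamma,\qquad\hat\alpha=\alpha,\qquad\hat h=\kappa h,\qquad\text{where }\kappa=\frac{1-\|g\|^2}{1-\langle f,g\rangle}.\tag{7}$$

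*Upper bound.* It suffices to approach (7) by QS models with a prescribed loop function $g\in\mathcal Q$. Write $g_\rho=1-p_\rho/\bar p$, with $p_\rho$ a QS denominator of order $n$. Let $c_\nu$ be the Taylor polynomial of degree $\nu$ of $\bar a/\bar p$. Then $c_\nu(0)=1$ and $c_\nu\to\bar a/\bar p$ uniformly on the closed unit disc, so $c_\nu$ has no zeros there for large $\nu$.

Take $\hat a_\rho=p_\rho c_\nu$, whose loop function is again $g$. To see that it is QS, put $v=c_\nu\hat y$ and use the coordinates

$$(v_{k-1},\dots,v_{k-n};\ \hat y_{k-n-1},\dots,\hat y_{k-n-\nu}).$$

These arise from the companion state by a constant invertible map. In them, the state matrix is block triangular, and its diagonal blocks are the companion matrices of $p_\rho$ and $c_\nu$. Remark 2 applies.

Finally, let $\hat b_\rho$ be the Taylor polynomial of degree $\nu$ of $\kappa h_\rho+(1-g_\rho)\bar b$. Its mean is $\bar b$ for $\nu\ge n_b$. By (4), $\hat\alpha\to\alpha$, $\hat\gamma\to\gamma$ and $\hat h\to\kappa h$ as $\nu\to\infty$. ∎

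Theorem 4 identifies what a higher order can achieve. It makes the filters $\hat\alpha$, $\hat\gamma$ and $\hat h$ freely adjustable. The loop function remains confined to $\mathcal Q$, and a mismatch in it cannot be repaired by the other three.

### C. Systems with Zero Error Floor

Although $\mathcal Q$ contains loop functions of all orders, whether the floor vanishes can be decided at the order of the system.

**Theorem 5.** *In the setting of Theorem 4, let $\sigma>0$. Then $J^*=0$ if and only if the model with coefficients $\tau^ia_i(\rho)$ is QS for every $\tau\in(0,1)$.*

*Proof.* ($\Leftarrow$) The loop functions $f_\rho(\tau z)$ belong to $\mathcal Q$ and converge to $f$ as $\tau\uparrow1$. Hence (6) is zero.

($\Rightarrow$) The identity

$$(1-\langle f,g\rangle)^2-(1-\|f\|^2)(1-\|g\|^2)=(1-\|f\|^2)\|g-f\|^2+\langle f,g-f\rangle^2$$

implies

$$\tanh^2d_H(f,g)\ge\tfrac14(1-\|f\|^2)\|g-f\|^2.\tag{8}$$

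Hence there are QS models with loop functions $g^\nu\to f$. Along a subsequence, $g_j^\nu(\rho)\to f_j(\rho)$ for all $j$ and almost all $\rho$. The orders may be unbounded, so the Lyapunov functions are first transferred to a common space.

On finitely supported sequences $w=(w_1,w_2,\dots)$, define

$$S_\rho w=\Big(\sum_jf_j(\rho)w_j,\ w_1,\ w_2,\dots\Big),\qquad \pi w=\sum_j\bar A^{j-1}Gw_j.$$

The map $\pi$ is onto because $(\bar A,G)$ is controllable. Put $\Delta(\rho)=\bar K-K(\rho)$, so that $A(\rho)=\bar A+G\Delta(\rho)$. From $(I-z\bar A)^{-1}G=[1\ z\ \cdots\ z^{n_a-1}]^\top/\bar a$ it follows that $f_j(\rho)=\Delta(\rho)\bar A^{j-1}G$. Therefore

$$\pi S_\rho=A(\rho)\pi.$$

Define $S_\rho^\nu$ and $\pi^\nu$ likewise for the $\nu$-th model. Scale its Lyapunov matrix so that $G^\top P_\nu G=1$, and set $q_\nu(w)=(\pi^\nu w)^\top P_\nu\pi^\nu w$. Then $q_\nu(S^\nu_\rho w)\le q_\nu(w)$. The mean state matrix of this model is a contraction in the $P_\nu$-norm, so all entries of the Gram matrix of $q_\nu$ lie in $[-1,1]$.

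A diagonal subsequence therefore converges to a positive semidefinite quadratic form $q$ with $q(1,0,0,\dots)=1$ and

$$q(S_\rho w)\le q(w).$$

This holds for almost all $\rho$, and then for all $\rho\in\mathbb P$ by continuity and the support assumption. By convexity, it also holds for the plain shift $\bar S=\mathbb ES_\rho$. Since $(S_\rho-\bar S)w=(\Delta(\rho)\pi w,0,\dots)$, it follows that $|\Delta(\rho)\pi w|^2\le4q(w)$.

Now let $V(x)=\inf\{q(w):\pi w=x\}$. This is a positive semidefinite quadratic form, being a squared distance to a subspace in a semi-inner-product space. It satisfies

$$V(A(\rho)x)\le V(x),\qquad|\Delta(\rho)x|^2\le4V(x).$$

The kernel $Z$ of $V$ is thus invariant under every $A(\rho)$, and on $Z$ each $A(\rho)$ agrees with the Schur matrix $\bar A$. On $\mathbb R^{n_a}/Z$, the induced maps are contractions in the norm $\sqrt V$. By Remark 2, $\tau A(\rho)$ is QS for every $\tau\in(0,1)$. A constant diagonal similarity turns $\tau A(\rho)$ into the companion matrix with coefficients $\tau^ia_i(\rho)$. ∎

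Hence, apart from systems with LTI behavior, a system that is not a limit of QS models of its own order stays at a positive distance from QS models of every order.

## IV. A Stable System That Quadratically Stable Models Cannot Fit

This section shows that the floor can be almost the entire output variance, and that several extensions of the model class remove it only at a high cost. This constitutes contributions C2 and C3.

### A. The System and an Enlarged Model Class

For $r=1-\varepsilon\in(0,1)$ and $\mathbb P=[0,1]$, consider

$$\mathcal G_\varepsilon:\qquad y_k=r\rho_ky_{k-1}-r^2(1-\rho_k)y_{k-2}+u_k.\tag{9}$$

With $x_k=[y_{k-1}\ \ ry_{k-2}]^\top$, this reads

$$x_{k+1}=rM(\rho_k)x_k+Gu_k,\qquad y_k=G^\top x_{k+1},\qquad M(\rho)=\begin{bmatrix}\rho&\rho-1\\1&0\end{bmatrix}.$$

Since $\|M(\rho)\|_\infty=1$, the system is stable with decay rate $r$ under arbitrary scheduling. Its response is

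$$y_k=\sum_{t\ge0}r^ts_{k,t}u_{k-t},\qquad s_{k,t}=G^\top M(\rho_k)\cdots M(\rho_{k-t+1})G.$$

For binary scheduling, the row $G^\top M(\rho_k)\cdots M(\rho_{k-t+1})$ is $\pm[1\ 0]$ or $\pm[0\ 1]$, and the latter is always followed by the former as $t$ increases. Thus $s_{k,0}=1$, $s_{k,t}\in\{0,\pm1\}$, and no two consecutive values vanish. For every binary scheduling signal, therefore,

$$\mathbb E[y_k^2\mid\rho]\ge\frac1{1-r^4}\ge\frac1{4\varepsilon}.\tag{10}$$

The lower bound is proved for the following class.

**Definition 6.** For integers $d,m\ge1$ and $\ell\ge0$, the class $\mathcal M(d,m,\ell)$ consists of the models

$$\hat x_{k+1}=A_k\hat x_k+B_ku_k,\qquad\hat y_k=C_k\hat x_k+D_ku_k,$$

*of any finite state dimension*, such that:

1. the four matrices are fixed continuous functions of $\rho_k,\dots,\rho_{k-m+1}$;
2. any two values of the state matrix differ by a matrix of rank at most $d$;
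3. $P_k-A_k^\top P_{k+1}A_k\succ0$ along all scheduling signals, where $P_k\succ0$ is a fixed continuous function of $\ell$ consecutive scheduling samples at a fixed offset from $k$.

In the state-space form of (1) that stores past inputs and outputs, only the first row of the state matrix varies [4, Sec. III-A]. By Remark 2, all QS models (1) thus lie in $\mathcal M(1,1,0)$. Similarly, $\mathcal M(d,1,0)$ contains the QS IO models of any order with $d$ internal outputs, from which $\hat y$ is formed linearly. The case $\ell\ge1$ covers parameter-dependent and path-dependent Lyapunov functions [10], [11], and $m>1$ covers coefficients that depend on delayed scheduling samples.

For odd $L$, let $\mathcal E_L$ be the experiment in which $\rho_k=0$ unless $L$ divides $k$, and the remaining samples are independent and uniform on $\{0,1\}$. In particular, $\mathcal E_1$ is i.i.d. scheduling.

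### B. Two Auxiliary Results

The first lemma is the step in which the Lyapunov function enters. Its constant does not depend on the dimension.

**Lemma 7.** *Let $A_\pm=A\pm N$ be contractions. Then every eigenvalue $\lambda$ of*

$$T=N(I+A)(2I-A+A^2)^{-1}$$

*satisfies $|1-\lambda|\ge1/11$.*

*Proof.* Both $A$ and $N$ are contractions. The inverse exists because the roots of $2-z+z^2$ have modulus $\sqrt2$. Let $Tv=\lambda v$ with $v$ a nonzero complex vector, scaled so that $x=(2I-A+A^2)^{-1}v$ has norm one. Put

$$y=Ax,\qquad n=Nx,\qquad p=A_+x=y+n,\qquad a=\|x-p\|,\qquad b=\|n\|.$$

The parallelogram law gives $\|y\|^2+b^2\le1$. Since $v=2x-y+Ay$ and $\lambda v=n+Ny$, the vector $e=(1-\lambda)v$ has the two expressions

$$e=2x-p+A_-y=2x-2n+A_-(y-x).\tag{11}$$

Suppose that $\|e\|<1/7$. Since $\|2x-p\|^2=2-\|p\|^2+2a^2\ge1+2a^2$, the first expression gives

$$1+2a^2<\big(\|y\|+\tfrac17\big)^2\le1-b^2+\tfrac{15}{49}.$$

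By the Cauchy–Schwarz inequality, $(a+3b)^2\le\frac{19}2(2a^2+b^2)<(12/7)^2$. Since $\|y-x\|\le a+b$, the second expression in (11) then gives $\|e\|\ge2-a-3b>2/7$, a contradiction.

Thus $\|e\|\ge1/7$. Also $\|\lambda v\|\le b+\|y\|\le\sqrt2$, so

$$|1-\lambda|=\frac{\|e\|}{\|v\|}\ge\frac{\|e\|}{\|e\|+\sqrt2}\ge\frac1{1+7\sqrt2}>\frac1{11}.\qquad∎$$

The second lemma is the classical error formula for approximation with prescribed poles, see, e.g., [13].

**Lemma 8.** *Let $0<\theta<1$. Over the square-summable solutions $(\xi_l)_{l\ge0}$ of the linear recurrence with real characteristic polynomial $\prod_i(x-\nu_i)$,*

$$\min_\xi\sum_{l\ge0}(\theta^l-\xi_l)^2=\frac1{1-\theta^2}\prod_{|\nu_i|<1}\left|\frac{\theta-\nu_i}{1-\theta\nu_i}\right|^2.$$

*Proof.* The generating functions of the complex square-summable solutions are spanned by $z^j/(1-\nu z)^{j+1}$, where $\nu$ is a root with $|\nu|<1$ and $j$ is less than its multiplicity. Their orthogonal complement in $H_2$ is $\mathcal BH_2$, with $\mathcal B$ the Blaschke product of these roots. The projection of $1/(1-\theta z)$ onto $\mathcal BH_2$ has squared norm $|\mathcal B(\theta)|^2/(1-\theta^2)$. The minimizer is real by conjugation symmetry. ∎

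### C. Order-Independent Lower Bound

The idea is to sort the response by the number of times the scheduling variation has acted, rather than by elapsed time. In this index, the part of the model that correlates with the system obeys a recurrence of order at most $dm$, however many states the model has.

**Theorem 9.** *Let $L\ge\ell+m$ be odd and let $50L\varepsilon<1$. In experiment $\mathcal E_L$ on $\mathcal G_\varepsilon$, every model in $\mathcal M(d,m,\ell)$ satisfies*

$$\eta\ge\sqrt{1-20L\varepsilon}\ (1-50L\varepsilon)^{dm}.\tag{12}$$

*In particular, in $\mathcal E_1$ every QS model (1), of any order, has $\eta\ge1-70\varepsilon$.*

*Proof.* *Step 1: lifting.* Choose $k_0$ such that neither the window of $P_{k_0}$ nor the $m-1$ times preceding $k_0$ contain a multiple of $L$. This excludes at most $\ell+m-1<L$ residues modulo $L$. Divide time into blocks of length $L$ starting at the times $k_0+iL$. Block $i$ contains one random sample, written $(1+\delta_i)/2$ with $\delta_i=\pm1$.

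Within block $i$, the model matrices depend only on $\delta_i$. At all block boundaries $P_k$ has the same value, which is taken to be $I$ by a change of coordinates. The transition matrix of the model over a block is then a strict contraction $\hat A+\delta_i\hat N$. At most $m$ of its factors depend on $\delta_i$, so telescoping gives $\operatorname{rank}\hat N\le dm$.

For the system, $R=M(0)$ satisfies $R^2=-I$. If $j_0$ samples of the block precede the random one, the transition matrix is $r^LR^{L-1-j_0}M(\rho)R^{j_0}$. In the coordinates $R^{j_0}x$ it equals $A+\delta_iN$, where

$$A=\tau M(\tfrac12),\qquad N=\tau Gv^\top,\qquad v^\top=[\tfrac12\ \ \tfrac12],\qquad\tau=(-1)^{(L-1)/2}r^L.$$

*Step 2: orthogonal expansion.* Stack the $L$ inputs and $L$ outputs of a block. Write the resulting input, output and feedthrough matrices as $B_0+\delta B_1$, $C_0+\delta C_1$ and $D_0+\delta D_1$. Put $B=[B_0\ B_1]$, $C=[C_0^\top\ C_1^\top]^\top$ and $D=[D_0\ D_1]$, and do the same for the model. Products of distinct signs $\delta_i$ with one input sample are orthonormal, so

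$$LJ=\|D-\hat D\|_F^2+\sum_W\|CWB-\hat C\hat W\hat B\|_F^2.\tag{13}$$

Here $W$ ranges over all words in $A,N$, including the empty word, and $\hat W$ is the same word in $\hat A,\hat N$.

For the zero model, (13) gives $LJ_0=\Sigma_0+\Sigma_1$, where $\Sigma_1$ collects the words containing $N$ and $\Sigma_0$ collects the remaining terms. For either sign, the entries of $B_0\pm B_1$ and $D_0\pm D_1$ have modulus at most one, and $\|C_0\pm C_1\|_\infty\le1$. Since $\|M(\frac12)\|_\infty=1$ and $\|M(\frac12)^3\|_\infty=\frac12$,

$$\Sigma_0\le L^2\Big(1+\sum_{i\ge0}\|M(\tfrac12)^i\|_\infty^2\Big)\le5L^2.$$

Together with (10), this gives

$$\Sigma_1\ge(1-20L\varepsilon)LJ_0>0.\tag{14}$$

*Step 3: the system terms.* A word containing $N$ exactly $l+1$ times has a unique form

$$W=A^i(NA^{j_1-1})\cdots(NA^{j_l-1})NA^j,\qquad i,j\ge0,\quad j_1,\dots,j_l\ge1.$$

Call these the words of *level* $l$. Since $N$ has rank one,

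$$CWB=f_{j_1}\cdots f_{j_l}\Gamma_{ij},\qquad\Gamma_{ij}=CA^iNA^jB,\qquad f_j=\tau v^\top A^{j-1}G,$$

and

$$f(z)=\sum_{j\ge1}f_jz^j=\frac{\tau z(1+\tau z)}{2-\tau z+\tau^2z^2}.\tag{15}$$

Let $\theta=\|f\|$ and $\beta^2=\sum_{i,j}\|\Gamma_{ij}\|_F^2$. The array of all level-$l$ terms of the system has norm $\beta\theta^l$. With $t=\tau^2$, the variance formula for a second-order filter gives

$$\theta^2=\frac{t(2+5t+t^2)}{(2-t)(4+3t+t^2)},\qquad1-\theta^2=\frac{2(1-t)(2+t)^2}{8+t(2+t)(1-t)}.$$

Hence $0<\theta<1$ and

$$1-\theta^2\le\tfrac94(1-t)\le\tfrac92L\varepsilon.\tag{16}$$

Moreover, $\Sigma_1=\beta^2/(1-\theta^2)$, so $\beta>0$ by (14).

*Step 4: the model terms.* The inner product of the level-$l$ arrays of the system and the model is

$$c_l=\sum_{i,j}\big\langle\Gamma_{ij},\ \hat C\hat A^i\,T^l\hat N\hat A^j\hat B\big\rangle_F,\qquad T=\sum_{j\ge1}f_j\hat N\hat A^{j-1}.$$

All sums converge absolutely because $A$ and $\hat A$ are Schur. Put $\xi_l=c_l/(\beta^2\theta^l)$. Projecting each level of the error in (13) onto the corresponding array of the system gives

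$$LJ\ge\beta^2\sum_{l\ge0}(\theta^l-\xi_l)^2.\tag{17}$$

In particular, $\xi$ is square-summable.

The range of $\hat N$ is invariant under $T$ and has dimension at most $dm$. Let $\lambda_i$ be the eigenvalues of $T$ on this range. By the Cayley–Hamilton theorem, $\xi$ satisfies the recurrence with characteristic roots $\nu_i=\lambda_i/\theta$.

By (15), $T$ is the matrix of Lemma 7 for the contractions $\tau(\hat A\pm\hat N)$. That lemma and (16) give

$$\left|\frac{\theta-\nu_i}{1-\theta\nu_i}\right|=\frac{|\theta^2-\lambda_i|}{\theta|1-\lambda_i|}\ge1-\frac{1-\theta^2}{|1-\lambda_i|}\ge1-50L\varepsilon.$$

Lemma 8 and (17) now yield $LJ\ge\Sigma_1(1-50L\varepsilon)^{2dm}$, and (14) proves (12).

The last statement is the case $L=d=m=1$, $\ell=0$. It is trivial if $50\varepsilon\ge1$. ∎

The linear dependence on $\varepsilon$ in the last statement is optimal. The model $\hat y=u$ has $J=J_0-1$, and $J_0\le1/\varepsilon$, so it achieves $\eta\le1-\varepsilon/2$.

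### D. A Matching Construction

For static coefficients, the dependence of (12) on $d$ and $\ell$ is attained up to constants. The construction replaces $r$ in (9) by a matrix, which amounts to a Laguerre approximation [14] of the sequence $r^t$.

**Theorem 10.** *If $2(\ell+1)\varepsilon\ge1$, then $\mathcal G_\varepsilon\in\mathcal M(1,1,\ell)$. Otherwise, for every $d\ge1$ there is a second-order IO model with $d$ internal outputs in $\mathcal M(d,1,\ell)$ such that, for every binary scheduling signal,*

$$\eta\le\sqrt2\,\big(1-2(\ell+1)\varepsilon\big)^d.$$

*Proof.* For $H\in\mathbb R^{d\times d}$ and $b,c\in\mathbb R^d$, consider

$$\zeta_k=\rho_kH\zeta_{k-1}-(1-\rho_k)H^2\zeta_{k-2}+bu_k,\qquad\hat y_k=c^\top\zeta_k.$$

With state $(\zeta_{k-1},H\zeta_{k-2})$, the state matrix is $A_k=M(\rho_k)\otimes H$. Its variations have rank at most $d$, and the impulse response is $s_{k,t}\,c^\top H^tb$.

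Suppose that $\sqrt2\|H\|^{\ell+1}<1$. Every product of matrices $M(\rho)$ has spectral norm at most $\sqrt2$, so $\Phi_{k,j}=A_{k-1}\cdots A_{k-j}$ satisfies $\|\Phi_{k,\ell+1}\|<1$. As in the path-dependent constructions of [11], put $X_k=\sum_{j=0}^{\ell}\Phi_{k,j}\Phi_{k,j}^\top$ with $\Phi_{k,0}=I$. Then

$$X_{k+1}-A_kX_kA_k^\top=I-\Phi_{k+1,\ell+1}\Phi_{k+1,\ell+1}^\top\succ0.$$

By a Schur complement, $P_k=X_k^{-1}$ satisfies item 3 of Definition 6.

Let $a=1-1/(2\ell+2)$, so that $a^{\ell+1}\le\exp(-1/2)<1/\sqrt2$. If $2(\ell+1)\varepsilon\ge1$, then $r\le a$, and $H=r$, $b=c=1$ proves the first claim.

Otherwise $r>a$. Take $H=aI+\kappa F$, with $F$ the $d\times d$ lower shift and $\kappa>0$ small enough that $\sqrt2\|H\|^{\ell+1}<1$. Let $b$ be the first unit vector. As $c$ varies, $c^\top H^tb$ ranges over all solutions of the recurrence with characteristic polynomial $(x-a)^d$. By Lemma 8, $|s_{k,t}|\le1$ and (10), some $c$ achieves

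$$\eta^2\le\frac{1-r^4}{1-r^2}\left(\frac{r-a}{1-ar}\right)^{2d}.$$

The first factor is at most $2$, and

$$1-\frac{r-a}{1-ar}=\frac{\varepsilon(1+a)}{1-ar}\ge\frac{\varepsilon}{1-a}=2(\ell+1)\varepsilon.\qquad∎$$

**Corollary 11.** *If a model in $\mathcal M(d,m,\ell)$ achieves $\eta\le1/2$ on $\mathcal G_\varepsilon$ in every experiment $\mathcal E_L$, then*

$$dm(\ell+m)\ge\frac1{280\,\varepsilon}.$$

*Conversely, such a model exists in $\mathcal M(d,1,\ell)$ whenever $d(\ell+1)\ge1/\varepsilon$.*

*Proof.* Take the least odd $L\ge\ell+m$, so that $L\le2(\ell+m)$. Bernoulli's inequality and (12) give $\eta\ge1-70\,dmL\varepsilon$, which also holds trivially if $50L\varepsilon\ge1$. This proves necessity. Sufficiency follows from Theorem 10, since $\sqrt2\exp(-2)<1/2$. ∎

For static coefficients, the threshold is therefore $d(\ell+1)=\Theta(1/\varepsilon)$. Additional outputs and Lyapunov memory can be exchanged for each other, while model order can replace neither.

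## V. Application to System Identification

### A. Bias of Stable-by-Construction Estimators

The above bounds hold for every model in the class, and hence for the outcome of every estimator. For any amount of training data and any optimizer, a model from the parameterization of [4] has expected squared error at least $J^*+\sigma_v^2$ on independent validation data of the type in Section III, where $\sigma_v^2$ is the variance of independent zero-mean measurement noise.

For example, take (9) with $r=0.999$ in experiment $\mathcal E_1$. By (12), every QS model (1) has $\eta>0.94$, whatever its order and the size of its neural network. Without the QS restriction, a stable affine model of order two has $\eta=0$.

### B. A Frequency-Domain Test

For two equally likely operating points, the floor can be detected from a single Bode plot. In this case $f_\rho=\pm f$ for one transfer function $f$.

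**Corollary 12.** *For a stable system (1) with i.i.d. scheduling that is uniform on a two-point set $\mathbb P$, the infimum in (6) can be taken over the real polynomials $g$ with $g(0)=0$ and $\max_{|z|=1}|g(z)|<1$. In particular,*

$$J^*\ge\frac{\|\alpha\|^2\|h\|^2}{8\pi}\int_0^{2\pi}\max\big(|f(e^{i\omega})|-1,\,0\big)^2\,d\omega.$$

*Proof.* The two companion matrices of a model are $\bar A\pm G\Delta$. By convexity, they are QS exactly when the family $\bar A+\delta G\Delta$, $-1\le\delta\le1$, is QS. By the small-gain characterization of quadratic stability for a single uncertainty block, see [15], this holds if and only if $\bar A$ is Schur and $\max_{|z|=1}|\Delta(I-z\bar A)^{-1}G|<1$.

Thus every $g\in\mathcal Q$ has modulus below one on the unit circle, and it is the uniform limit there of its Taylor polynomials. Conversely, each polynomial in the statement is the loop function of the QS denominators $1\mp g$. The inequality follows from (6), (8) and $|f-g|\ge|f|-1$. ∎

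For (9) in $\mathcal E_1$, $f$ is given by (15) with $\tau=r$. At $r=0.85$ one finds $|f(e^{i\pi/3})|^2\approx1.25$, so a positive floor also occurs well away from the stability boundary.

## VI. Conclusion

Quadratic stability limits what LPV-IO models with static coefficients can approximate, even when their order is unrestricted. For a white input and i.i.d. scheduling, the resulting error floor has been determined exactly, and it can be an arbitrarily large fraction of the output variance of a stable second-order system. For that system and the experiments considered, the required product of the number of outputs and the Lyapunov memory has been determined up to constants.

Two questions remain open. For single-output QS models with $m$ scheduling samples in the coefficients, Corollary 11 requires $m$ of order $\varepsilon^{-1/2}$, whereas truncating the impulse response uses $m$ of order $\varepsilon^{-1}$. In addition, all experiments here allow jumps in the scheduling signal, and no claim is made for slowly varying scheduling.
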